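\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\begin{center}
{\LARGE\bfseries Linear Exact Repair in the Nondivisibility Regime:\\[0.3em]
A Lower Bound for Reed--Solomon Codes\\[0.3em] and Codes That Beat It\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
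\end{center}

\begin{abstract}
Linear repair of an $(n,n-r,\ell)$ MDS array code over $\F_q$ downloads at least
$\ell(n-1)-(r-1)\frac{q^\ell-1}{q-1}$ symbols. Reed--Solomon codes over $\F_{q^\ell}$ are known to reach this bound when $r-1$ is a proper divisor of $q-1$. How much can be saved, relative to $\ell(n-1)$, when $r-1$ does not divide $q-1$?

For fixed $r\ge2$ and $\ell\ge3$, in characteristic at least $r$, we prove that a Reed--Solomon code saves at most $\kappa q^{\ell-1}+O(q^{\ell-3/2})$ symbols, and that this is the optimal bandwidth saving at length $q^\ell+1$. Here $\kappa$ is the largest integer that either divides $q-1$ and is at most $r-1$, or divides $q+1$ and is at most $\gcd(2,\ell)(r-1)/\ell$. For every $r$ there are infinitely many primes $q$ with $\kappa\le6$.

Other MDS codes escape this obstruction. Using isogenies of elliptic curves, we show that for fixed $\ell\ge2$, all sufficiently large $q$ and all $2\le r<n\le q^\ell/3$, the optimal saving in both repair bandwidth and repair I/O is $\Theta_\ell(\min\{n,rq^{\ell-1}\})$. For $\ell=2$, we attain the general bandwidth bound with equality, at length $q(q-1)/2$, whenever $2r-1$ divides $q-1$.
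\end{abstract}

\tableofcontents

\section{Introduction}

When a node of an erasure-coded storage system fails, its contents have to be rebuilt from the other nodes. In an $(n,k,\ell)$ MDS array code over $\F_q$, each node holds $\ell$ symbols. The two usual costs of rebuilding a node are the \emph{repair bandwidth}, which counts the symbols sent, and the \emph{repair I/O}, which counts the symbols read. At high rate, the cut-set bound~\cite{DGW} can be met only with exponentially large $\ell$~\cite{AG}. It is an open problem to describe what is possible for given $\ell$ and $q$~\cite[Open Problem~9]{RBS}.

Liu and Wu~\cite{LW} studied linear exact repair with $q$, $\ell$ and the redundancy $r=n-k$ prescribed. They proved the projective counting bound and attained it for $r=2$. Wu~\cite{Wu1} sharpened it to the \emph{incidence-multiplicity bound}: both costs are at least
\begin{equation}\label{eq:IM}
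\ell(n-1)-(r-1)\,t_\ell(q),\qquad t_\ell(q):=\frac{q^\ell-1}{q-1}.
\end{equation}
We call the difference between $\ell(n-1)$ and the cost of a repair scheme its \emph{saving}. Wu showed that Reed--Solomon codes attain~\eqref{eq:IM} when $r-1$ is a proper divisor of $q-1$ and $2(r-1)t_\ell(q)\le n\le q^\ell+1$. He asked whether the bound can be attained when $(r-1)\nmid(q-1)$~\cite[Section~5, Problem~4]{Wu1}.

More than the case of equality is at stake. Wu's scheme uses a subgroup of $\F_q^\times$ of order $d\le r-1$ and saves $d\,t_\ell(q)$ symbols. If $(q-1)/2$ is prime and $r<q/2$, this is at most $2t_\ell(q)$, while~\eqref{eq:IM} allows $(r-1)t_\ell(q)$. So even the order of magnitude of the optimal saving was, to our knowledge, unknown.

Our approach attaches to each repair scheme of a Reed--Solomon code a hypersurface whose rational points are the helpers that send less than a full block. A large saving forces this hypersurface to have many components. For $\ell\ge3$ and characteristic at least $r$, we show that these components must be indexed by torsion points of a one-dimensional torus. Such a torus has $q-1$ or $q+1$ rational points, so the divisibility condition reflects a real limitation of Reed--Solomon codes. The argument also suggests the remedy, which is to replace the torus by an elliptic curve whose order we can choose.

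\subsection{Main Results}

Write $\beta_i$ and $\gamma_i$ for the optimal bandwidth and I/O of node $i$ under linear exact repair. The subscripts $\avg$ and $\max$ denote the average and the maximum over $i$. Put $\ell':=\ell/\gcd(2,\ell)$, and let $\kappa=\kappa(q,r,\ell)$ be the largest integer $d$ such that
\[
\bigl(d\mid q-1\ \text{ and }\ d\le r-1\bigr)\qquad\text{or}\qquad
\bigl(d\mid q+1\ \text{ and }\ d\ell'\le r-1\bigr).
\]
Reed--Solomon codes may have column multipliers and the evaluation point $\infty$.

\begin{theorem}[Reed--Solomon bound]\label{thm:RS}
Fix $r\ge2$ and $\ell\ge3$, and let $\F_q$ have characteristic at least $r$. Let $\mathcal C$ be a Reed--Solomon code over $\F_{q^\ell}$ of length $n$ and redundancy $r$, viewed as an array code over $\F_q$. Then for every node $i$,
\[
\gamma_i(\mathcal C)\ge\beta_i(\mathcal C)\ge\ell(n-1)-\kappa q^{\ell-1}-O(q^{\ell-3/2}).
\]
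If $n=q^\ell+1$, then $\beta_i(\mathcal C)=\ell(n-1)-\kappa q^{\ell-1}+O(q^{\ell-3/2})$. The implied constants depend only on $r$ and $\ell$.
\end{theorem}

\begin{corollary}\label{cor:RS}
Fix $r\ge2$ and $\ell\ge3$, and let $q$ be sufficiently large and of characteristic at least $r$. If $(r-1)\nmid(q-1)$, then~\eqref{eq:IM} is not attained at any node of a Reed--Solomon code over $\F_{q^\ell}$, nor of any $\F_{q^\ell}$-linear MDS code of length $q^\ell+1$.
\end{corollary}

The next theorem shows that, up to a factor depending on $\ell$, this obstruction disappears for general MDS codes of length at most $q^\ell/3$.

\begin{theorem}\label{thm:elliptic}
For each $\ell\ge2$ there is a $q_0$ such that the following holds for all prime powers $q\ge q_0$ and all $2\le r<n\le q^\ell/3$.
\begin{enumerate}[label=(\arabic*)]
\item There is an $(n,n-r,\ell)$ MDS array code over $\F_q$ with
\[
\beta_{\max}\le\gamma_{\max}\le\ell(n-1)-\frac1{5\ell}\min\{n,\,rq^{\ell-1}\}.
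\]
\item If $\ell<r\le\ell\sqrt q$, there is one with
\[
\beta_{\max}\le\gamma_{\max}\le\ell(n-1)-\min\Bigl\{\Bigl\lfloor\frac n2\Bigr\rfloor,\ \Bigl\lfloor\frac{r-1}\ell\Bigr\rfloor q^{\ell-1}\bigl(1-O_\ell(q^{-1/2})\bigr)\Bigr\}.
\]
\end{enumerate}
\end{theorem}

By~\eqref{eq:IM}, no scheme saves more than $\ell\min\{n,rq^{\ell-1}\}$. Hence in this range the optimal saving is $\Theta_\ell(\min\{n,rq^{\ell-1}\})$ for both costs.

The two theorems separate Reed--Solomon codes from general MDS codes. Fix $r>\ell\ge3$. By Dirichlet's theorem, infinitely many primes $q$ satisfy $q\equiv5\pmod8$, $q\equiv2\pmod9$, and $q\equiv2$ modulo each prime in $[5,r]$. For these primes $\kappa\le6$. At every length $2rq^{\ell-1}\le n\le q^\ell/3$, Reed--Solomon codes then save at most $(6+o(1))q^{\ell-1}$ symbols, whereas our codes save at least $(\lfloor(r-1)/\ell\rfloor-o(1))q^{\ell-1}$.

Finally, for $\ell=2$ we obtain equality in~\eqref{eq:IM} under a different arithmetic condition.

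\begin{theorem}\label{thm:exact}
Let $r\ge2$ and $(2r-1)\mid(q-1)$.
\begin{enumerate}[label=(\arabic*)]
\item For $n=q(q-1)/2$ there is an $(n,n-r,2)$ MDS array code over $\F_q$ with
\[
\beta_{\avg}=\beta_{\max}=2(n-1)-(r-1)(q+1).
\]
\item If $q\ge4r^3$, then for every $n$ with $3(r-1)(q+1)\le n\le q(q-1)/2$ there is one for which $\beta_{\avg},\beta_{\max},\gamma_{\avg},\gamma_{\max}$ all equal $2(n-1)-(r-1)(q+1)$.
\end{enumerate}
\end{theorem}

This answers Wu's question affirmatively for $\ell=2$ and every $r\ge3$, over infinitely many fields. For $r=3$ take $q=16^j$. For $r\ge4$ take primes with $q\equiv1\pmod{2r-1}$ and $q\equiv-1\pmod{r-1}$. Also, when $q=2r$ is a power of two, part~(1) has $n=1+(r-1)(q+1)$. By~\cite[Remark~3.2]{Wu1}, this is the least length at which equality in~\eqref{eq:IM} is possible.

We prove Theorem~\ref{thm:RS} and its corollary in Section~\ref{sec:RS}, and Theorems~\ref{thm:elliptic} and~\ref{thm:exact} in Section~\ref{sec:constructions}.

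\subsection{Prior and Related Work}

The nearest results are those of~\cite{LW,Wu1}. For Reed--Solomon codes, the count behind~\eqref{eq:IM} goes back to Guruswami and Wootters~\cite{GW} and Dau and Milenkovic~\cite{DM}. The latter's schemes are optimal at length $q^\ell$ when $r$ is a power of $q$, and they save a symbol at every helper once $r\ge q$. The new content of Theorem~\ref{thm:elliptic} therefore lies in the range $r<q$. Zhang, Li and Hu~\cite{ZLH2} recover the counting bounds from mixed-alphabet codes and add Griesmer-type and linear programming bounds. The case $r=\ell=2$ was studied in~\cite{ZLH1} and settled for the worst-case costs in~\cite{Wu2}.

Several of our tools are borrowed. The transposition argument in Lemma~\ref{lem:mono} adapts the classical proof of the uniform position principle. See~\cite{Entin} for reducible curves in positive characteristic and~\cite{EL} for related wreath-product monodromy. Twisted products of projective lines were used in coding theory in~\cite{CD}. MDS codes supported on subgroups of elliptic curves are classical (see~\cite{Mun}), and repair of algebraic geometry codes was studied by other means in~\cite{JLX}. The idea of trading $\F_q^\times$ for an elliptic curve of convenient order is Lenstra's~\cite{Len}, and it is combined with isogenies in~\cite{ECFFT}. The codes in Theorem~\ref{thm:exact} are polynomial remainder codes, which Pavese and Santonastaso~\cite{PS} studied as pseudo-arcs. Our contribution there is the repair scheme.

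\section{Linear Exact Repair and Its Dual Formulation}

\subsection{MDS Array Codes and Repair Costs}

We use the model of~\cite{LW}. The code is the kernel of $H=[H_1\ \cdots\ H_n]$, where $H_j\in\F_q^{r\ell\times\ell}$ and any $r$ blocks form an invertible matrix. A matrix $M\in\F_q^{\ell\times r\ell}$ repairs node $i$ if $MH_i$ is invertible. Its bandwidth is $\sum_{j\ne i}\rank(MH_j)$. Its I/O is the total number of nonzero columns of the matrices $MH_j$ with $j\ne i$. Minimizing over $M$ gives $\beta_i\le\gamma_i$.

\subsection{Check Spaces}

Let $A$ be the space of row vectors of length $r\ell$, and put $\ev_j(v):=vH_j$. The MDS property says that no nonzero $v\in A$ is killed by $r$ of the maps $\ev_j$. Conversely, take an $r\ell$-dimensional space $A$ with $n>r$ linear maps to $\ell$-dimensional spaces that have this property. Choosing bases turns these data into an MDS array code.

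A \emph{check space} is an $\ell$-dimensional $\F_q$-subspace $U\le A$, such as the row space of a repair matrix $M$. Put
\[
t_j(U):=\dim(U\cap\ker\ev_j)=\ell-\rank(MH_j).
\]
We say that $U$ \emph{hits} node $j$ if $t_j(U)>0$, and \emph{misses} it otherwise. Thus $U$ repairs exactly the nodes that it misses, with bandwidth saving $\sum_jt_j(U)$. Each nonzero element of $U$ lies in at most $r-1$ of the kernels, so
\begin{equation}\label{eq:count}
\sum_j\bigl(q^{t_j(U)}-1\bigr)\le(r-1)(q^\ell-1).
\end{equation}
This inequality implies~\eqref{eq:IM}. The following observation is implicit in~\cite{LW}.

\begin{lemma}\label{lem:io}
Let $\ell\ge2$, and let $U_1,\dots,U_m$ be check spaces, each hitting at least $\alpha$ nodes. Suppose that every node is hit by at most two of them and missed by at least one. Then the bases at the nodes can be chosen so that $\gamma_{\max}\le\ell(n-1)-\alpha$.
\end{lemma}

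\begin{proof}
Let $M_a$ have row space $U_a$. For each $U_a$ that hits node $j$, pick a nonzero vector in $\ker(M_aH_j)$. At most two vectors are picked, so some basis of $\F_q^\ell$ contains a multiple of each. In this basis, $M_aH_j$ has a zero column whenever $U_a$ hits $j$. Repair each node with a space that misses it.
\end{proof}

\section{The Reed--Solomon Bound}\label{sec:RS}

In this section $\ell\ge3$, the characteristic $p$ is at least $r$, and $\K$ is an algebraic closure of $\F_q$. We write $Q=q^\ell$, and the index $s$ runs over $\mathbb Z/\ell\mathbb Z$.

\subsection{From Repair Schemes to Hypersurfaces}

The dual of a Reed--Solomon code is again one. So we may take $A=\F_Q[z]_{<r}$, with nodes $c\in\F_Q\cup\{\infty\}$. Here $\ev_c(f)=f(c)$, and $\ev_\infty(f)$ is the coefficient of $z^{r-1}$. Column multipliers do not change $t_c(U)$.

Fix a check space $U$ that misses some node, and a basis $u_1,\dots,u_\ell$ of $U$. Let $u_i^{(s)}$ be obtained by raising the coefficients of $u_i$ to the power $q^s$. Define
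\[
\phi_s(z):=\bigl(u_1^{(s)}(z),\dots,u_\ell^{(s)}(z)\bigr),\qquad
F(z_0,\dots,z_{\ell-1}):=\det\bigl(\phi_0(z_0),\dots,\phi_{\ell-1}(z_{\ell-1})\bigr).
\]
The twisted Frobenius map $\Phi$, given by $\Phi(z)_{s+1}=z_s^q$, preserves the hypersurface $F=0$. Call an irreducible component over $\K$ \emph{stable} if $\Phi$ preserves it, and \emph{full} if its equation involves all $\ell$ variables. Stable components are full, because $\Phi$ permutes the variables cyclically. Let $\nu$ be the number of stable components.

\begin{lemma}\label{lem:LW}
We have $F\ne0$ and $\sum_ct_c(U)\le\nu q^{\ell-1}+O_{r,\ell}(q^{\ell-3/2})$.
\end{lemma}

\begin{proof}
For $c\in\F_Q$, the value $F(c,c^q,\dots,c^{q^{\ell-1}})$ is the Moore determinant of $u_1(c),\dots,u_\ell(c)$. It vanishes exactly when $U$ hits $c$. The coefficient of $\prod z_s^{r-1}$ plays the same role for $c=\infty$. Since some node is missed, $F\ne0$.

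Choose a basis $\omega_1,\dots,\omega_\ell$ of $\F_Q$ over $\F_q$, and substitute $z_s=\sum_iy_i\omega_i^{q^s}$. This invertible change of variables turns $\Phi$ into the ordinary Frobenius map. The hit nodes $c\in\F_Q$ become the $\F_q$-points of a hypersurface of degree at most $\ell(r-1)$ in affine $\ell$-space. Exactly $\nu$ of its geometric components are defined over $\F_q$. By the Lang--Weil estimate~\cite{LaWe}, it has $\nu q^{\ell-1}+O_{r,\ell}(q^{\ell-3/2})$ rational points. Finally, by~\eqref{eq:count} only $O(rq^{\ell-2})$ nodes have $t_c(U)\ge2$.
\end{proof}

\subsection{Counting the Stable Components}

The lower bound in Theorem~\ref{thm:RS} now reduces to the following statement.

\begin{proposition}\label{prop:nu}
We have $\nu\le\kappa$.
\end{proposition}

We may assume that a full component exists. Regard $\phi_s$ as a morphism $\PP^1\to\PP^{\ell-1}$, with image $C_s$. A \emph{generic point} of a variety over $\K$ is a point, over some extension field, that lies on no proper subvariety defined over $\K$.

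\begin{lemma}\label{lem:generic}
Let $(z_s)$ be a generic point of a full component. Then any $\ell-1$ of the $z_s$ are algebraically independent. The points $\phi_s(z_s)$ are distinct, and any $\ell-1$ of them span the same hyperplane $h$. This hyperplane is a generic point of the dual space, and each $C_s$ is a curve.
\end{lemma}

\begin{proof}
The first claim is the meaning of fullness. Fix $s$. As $F\ne0$, the polynomial obtained from $F$ by substituting the $z_j$ with $j\ne s$ is nonzero. So the points $\phi_j(z_j)$, $j\ne s$, span a hyperplane that does not contain $C_s$. It does contain $\phi_s(z_s)$, so it does not depend on $s$, and $C_s$ is not a point. Since $\ell\ge3$, the $\ell$ points are distinct. Each $z_s$ is algebraic over $\K(h)$, so $\K(h)$ has transcendence degree $\ell-1$.
\end{proof}

The Frobenius map of $\PP^{\ell-1}$ carries $C_s$ to $C_{s+1}$. Hence there is a divisor $e$ of $\ell$ such that $C_s=C_j$ if and only if $s\equiv j\pmod e$. Each of the $e$ curves occurs $b:=\ell/e$ times, and all have the same degree $D$. Lemma~\ref{lem:generic} gives $D\ge b$. By L\"uroth's theorem, the normalization $\widetilde C_s$ is a projective line. The map $\phi_s$ factors through a cover $\psi_s:\PP^1\to\widetilde C_s$, and
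\begin{equation}\label{eq:deg}
D\deg\psi_s\le r-1<p.
\end{equation}
In particular, every $\psi_s$ is separable.

\begin{lemma}\label{lem:mono}
If $D>b$, there is only one full component.
\end{lemma}

\begin{proof}
For each of the $e$ curves $C$, choose a connected Galois cover $Y_C\to\widetilde C$ that factors through every $\psi_s$ with $C_s=C$. Fix a generic hyperplane $h$, and let $\mathcal G$ be the absolute Galois group of $\K(h)$. The points of $Y_C$ lying over $h\cap C$ form $D$ fibres, which we call the \emph{blocks} of $C$. The group $\mathcal G$ permutes these points and preserves the partition into blocks.

By Lemma~\ref{lem:generic}, every full component has a generic point whose hyperplane is $h$. This point lifts to a tuple $(y_s)$, with $y_s\in Y_{C_s}$, whose entries lie in distinct blocks. Conjugate tuples give the same component. It therefore suffices to show that $\mathcal G$ is transitive on such tuples. We use two facts.

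\smallskip\noindent\emph{(a) $\mathcal G$ is transitive on ordered pairs of points in different blocks of $C$.}
Consider the triples $(y,y',h')$ in which $y,y'\in Y_C$ have distinct images in $\PP^{\ell-1}$, and the hyperplane $h'$ contains both images. They form a $\PP^{\ell-3}$-bundle over an open subset of $Y_C\times Y_C$. This variety is irreducible, and its fibre over $h$ consists of the pairs in question.

\smallskip\noindent\emph{(b) Some element of $\mathcal G$ exchanges two blocks of $C$ and fixes all other blocks, of all the curves, pointwise.}
We have $2\le D<p$. By Lemma~\ref{lem:tangent}, there is a hyperplane $h_0$ that is simply tangent to $C$ at one point and transversal to the union of the curves elsewhere. We may also require it to avoid the singular points of the union and the branch points of the covers.

Let $R$ be the completed local ring of the dual space at $h_0$. By Hensel's lemma, the transversal intersection points lift to $R$-points of $h$. Near the point of tangency, the intersection is given by a Weierstrass polynomial $w^2+a_1w+a_2$. Here $a_1$ lies in the maximal ideal, and $a_2$ is a regular parameter. The discriminant is then a regular parameter, so the two roots are conjugate over a quadratic extension of $\operatorname{Frac}R$. The covers are unramified above all these points. Hence the points of each block are defined over the same field as the point below them. The nontrivial automorphism of the quadratic extension gives~(b).

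\smallskip
Conjugate the element in (b) by means of (a). This shows that for any $y,y'$ in different blocks of $C$, some element of $\mathcal G$ sends $y$ to $y'$ and fixes everything outside those two blocks.

A tuple occupies only $b<D$ blocks of each curve. So any entry can be moved to any point of an unoccupied block of its curve, with the other entries fixed. Two such moves take it to any point of its own block. We can now move the entries to prescribed targets one at a time, first vacating the target block if necessary.
\end{proof}

For the case $D=b$ we need to know when a multilinear hypersurface splits under a product of covers.

\begin{lemma}\label{lem:pullback}
Let $Z_0\subset(\PP^1)^\ell$ be an irreducible hypersurface over $\K$ of degree one in each variable $w_s$. Let $\psi=\prod_s\psi_s$, where each $\psi_s:\PP^1\to\PP^1$ is nonconstant of degree less than $p$. If $\psi^{-1}(Z_0)$ is reducible, then after a M\"obius change of each $w_s$ the following hold.
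\begin{enumerate}[label=(\arabic*)]
\item $Z_0$ is given by $\prod_sw_s=1$.
\item There are an integer $m\ge2$ and rational functions $g_s$ with $\psi_s=g_s^m$, such that the components of $\psi^{-1}(Z_0)$ are given by $\prod_sg_s(z_s)=\zeta$ with $\zeta^m=1$.
\item Suppose that $(w_s)\mapsto(\mu_s(w_{\pi(s)}))$ preserves $Z_0$, where $\pi$ is a permutation and the $\mu_s$ are M\"obius maps. Then $\mu_s(w)=\lambda_sw^\epsilon$ for constants $\lambda_s$ and a sign $\epsilon$ independent of $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_0$ be the equation of $Z_0$ and $L$ its function field. For every $s$ we have $L=\K(w_j:j\ne s)$. Let $L_s$ be the Galois closure of $\K(z_s)/\K(w_s)$, let $G_s$ be its group, and let $S_s$ be the subgroup fixing $z_s$. The order of $G_s$ is prime to $p$.

Let $G\le\prod_sG_s$ be the Galois group over $L$ of the compositum of the fields $LL_s$. The components of $\psi^{-1}(Z_0)$ correspond to the orbits of $G$ on $\prod_sG_s/S_s$. Since any $\ell-1$ of the $w_j$ are independent generators of $L$, the group $G$ maps onto the product of any $\ell-1$ factors. In particular, $N_s:=G\cap G_s$ is normal in $G_s$.

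Call a point $a$ of the $s$-th line \emph{special} if $F_0|_{w_s=a}$ is a product of factors in one variable each. We claim that $N_s$ contains the inertia groups at every nonspecial point $a$. We may take $a$ finite and write $F_0=F_a+(w_s-a)B$, with $F_a$ and $B$ coprime and free of $w_s$. The multilinear polynomial $F_a$ has a simple irreducible factor that involves at least two variables. This factor defines a valuation of $L$. It is trivial on $\K(w_j)$ for $j\ne s$, and it takes the value $1$ on $w_s-a=-F_a/B$. Its inertia group in $G$ is therefore trivial in each $G_j$ with $j\ne s$, and is a full inertia group of $a$ in $G_s$. The claim follows by normality.

So the fixed field of $N_s$ is a tame cover of the $w_s$-line, branched only at special points. If there were at most one special point, this cover would be trivial. We would then have $N_s=G_s$ and $G=\prod_jG_j$, contrary to reducibility.

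Hence there are two special points, which we move to $0$ and $\infty$. Then $F_0=\prod_{j\ne s}a_j+w_s\prod_{j\ne s}b_j$, where $a_j$ and $b_j$ are linear forms on the $j$-th line. Irreducibility shows that $a_j$ and $b_j$ are not proportional. Taking $w_j=b_j/a_j$ and rescaling $w_s$ gives~(1). Since $\ell\ge3$, the special points of every line are now exactly $0$ and $\infty$.

A tame cover branched only at $0$ and $\infty$ is a Kummer cover. Thus the fixed field of $N_sS_s$ is $\K(v_s)\subseteq\K(z_s)$, where $v_s^{m_s}=w_s$ for some $m_s$. As $G$ contains $\prod_sN_s$, its orbits on $\prod_sG_s/S_s$ correspond bijectively to its orbits on $\prod_sG_s/N_sS_s$. These in turn correspond to the components of $\prod_sv_s^{m_s}=1$. With $m=\gcd_sm_s$, those components are $\prod_sv_s^{m_s/m}=\zeta$ for $\zeta^m=1$. This proves~(2), with $g_s=v_s^{m_s/m}$.

A map as in~(3) preserves special points, so $\mu_s(w)=\lambda_sw^{\epsilon_s}$ with $\epsilon_s=\pm1$. A Laurent monomial that is constant on $Z_0$ is a power of $\prod_sw_s$. Hence the signs agree.
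\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nu}]
Since $\kappa\ge1$, we may assume that $\nu\ge2$. By Lemma~\ref{lem:mono}, $D=b$.

\smallskip\noindent\emph{Step 1: the components.}
Let $(z_s)$ be a generic point of a full component, and put $w_s=\psi_s(z_s)\in\widetilde C_s$. The $\ell$ points $w_s$ exhaust the intersection of $h$ with the $e$ curves. Any $\ell-1$ of them determine $h$. The last one is then the remaining root of a polynomial of degree $D$ whose other roots are known. So it is a rational function of the others, given by a rule that does not depend on the component.

Consequently, all full components map onto a single irreducible hypersurface $Z_0\subset\prod_s\widetilde C_s$ of degree one in each variable. By this description, $Z_0$ is invariant under exchanging two coordinates that belong to the same curve. Its preimage is reducible, so Lemma~\ref{lem:pullback} applies. We use the coordinates that it provides, and put $g=\prod_sg_s(z_s)$.

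\smallskip\noindent\emph{Step 2: the action of Frobenius.}
The Frobenius map $C_s\to C_{s+1}$ lifts to a map $\widetilde C_s\to\widetilde C_{s+1}$, which is the $q$-th power followed by a M\"obius map. Together these lifts preserve $Z_0$, the image of a stable component. By Lemma~\ref{lem:pullback}(3), they have the form $w\mapsto\lambda_sw^{\epsilon q}$ with a common sign $\epsilon$. Thus $g_{s+1}(z^q)^m=\lambda_sg_s(z)^{\epsilon qm}$, and so $g\circ\Phi=\lambda g^{\epsilon q}$ for some constant $\lambda$.

The component $g=\zeta$ is stable if and only if $\zeta^{1-\epsilon q}=\lambda$. This equation has a solution among the $m$-th roots of unity, so it has $\gcd(m,q-\epsilon)$ of them. By~\eqref{eq:deg},
\[
\nu\mid q-\epsilon\qquad\text{and}\qquad\nu\le m\le(r-1)/D .
\]
This finishes the proof if $\epsilon=1$. If $\epsilon=-1$, it remains to show that $e\le2$, for then $D=\ell/e\ge\ell'$.

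\smallskip\noindent\emph{Step 3: the curves form a polygon.}
Exchanging two coordinates on the same curve fixes a third coordinate. So by Lemma~\ref{lem:pullback}(3), the two coordinate functions are proportional. Hence each curve $C_j$, $j\in\mathbb Z/e\mathbb Z$, has well-defined points $P_j,P_j'\in\PP^{\ell-1}$, the images of $0$ and $\infty$.

Parametrize $C_j$ by polynomials of degree $D$, and view $h$ as a linear form. The formula for the product of the roots of a polynomial gives
\[
\prod_{s\equiv j\ (\mathrm{mod}\ e)}w_s=\text{const}\cdot\frac{h(P_j)}{h(P_j')} .
\]
The product of these $e$ expressions is constant. No nonempty proper subproduct is constant, because any $\ell-1$ of the $w_s$ are algebraically independent. As $h$ is generic, it follows that the arrows $P_j\to P_j'$ form a single directed cycle with $e$ distinct vertices.

If $\epsilon=-1$, Frobenius sends $P_j$ to $P_{j+1}'$ and $P_j'$ to $P_{j+1}$. It therefore reverses the cycle and acts on it as a reflection. A reflection has order at most two, whereas Frobenius permutes the $e$ arrows cyclically. Hence $e\le2$.
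\end{proof}

\subsection{Matching Repair Schemes}

\begin{proof}[Proof of Theorem~\ref{thm:RS}]
The lower bound follows from Lemma~\ref{lem:LW} and Proposition~\ref{prop:nu}.

Now let $n=Q+1$. Since $r\le q$, inequality~\eqref{eq:count} shows that every check space misses some node. The group $\mathrm{GL}_2(\F_Q)$ acts on $A$, viewed as a space of binary forms, and is transitive on the nodes. It therefore suffices to find one check space that hits $dq^{\ell-1}-O(q^{\ell-2})$ nodes, where $d=\kappa$.

\smallskip\noindent\emph{Case 1: $d\mid q-1$ and $d\le r-1$.}
As in~\cite{LW,Wu1}, take $U=\{xz^d-x^q:x\in\F_Q\}$. It hits the $d\,t_\ell(q)$ elements $c$ with $N_{\F_Q/\F_q}(c)^d=1$.

\smallskip\noindent\emph{Case 2: $d\mid q+1$, $\ell$ is even and $d\ell/2\le r-1$.}
Let $U$ consist of the polynomials $f(z^d)$, where $f\in\F_{q^2}[w]$ has degree at most $\ell/2$ and its coefficients of $w^0$ and $w^{\ell/2}$ lie in $\F_q$. This space has dimension $\ell$. The characteristic polynomial of $c^d$ over $\F_{q^2}$ is such an $f$ whenever $N_{\F_Q/\F_{q^2}}(c)^d\in\F_q$. So $U$ hits at least $d(Q-1)/(q+1)$ nodes.

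\smallskip\noindent\emph{Case 3: $d\mid q+1$, $\ell$ is odd and $d\ell\le r-1$.}
Fix $\omega\in\F_{q^2}\setminus\F_q$, and write $(z-\omega)^d=B_1(z)-\omega B_2(z)$. The polynomials $B_1,B_2\in\F_q[z]$ are coprime and form the R\'edei function of degree $d$. Let $U$ consist of the polynomials $f(B_1,B_2)$, where $f$ is a binary form of degree $\ell$ over $\F_q$ with $f(\omega,1)\in\F_q$. This space has dimension $\ell$. For $c\in\F_Q$, put
\[
f_c(X,Y):=\prod_s\bigl(B_1(c^{q^s})Y-B_2(c^{q^s})X\bigr).
\]
This is a nonzero form over $\F_q$, and $f_c(B_1,B_2)$ vanishes at $c$. Moreover, $f_c(\omega,1)=N_{\F_{Q^2}/\F_{q^2}}(c-\omega)^d$. The elements $c-\omega$ represent each nontrivial class of $\F_{Q^2}^\times/\F_Q^\times$ once. The norm maps this group onto $\F_{q^2}^\times/\F_q^\times$, which is cyclic of order $q+1$. So $U$ hits at least $d(Q+1)/(q+1)-1$ nodes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:RS}]
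If $(r-1)\nmid(q-1)$, then $\kappa\le r-2$, because $\ell'\ge2$. So for large $q$, Theorem~\ref{thm:RS} excludes a saving of $(r-1)t_\ell(q)$. Ball~\cite{Ball} proved that every linear MDS code over $\F_Q$ of length $Q+1$ and dimension at most $p$ is a Reed--Solomon code. Applying this to the dual code gives the second assertion.
\end{proof}

\section{Beyond Reed--Solomon Codes}\label{sec:constructions}

\subsection{Constructions from Isogenies}

In this subsection $\ell\ge2$, the characteristic is arbitrary, and $Q=q^\ell$. We use standard facts on elliptic curves from~\cite{Sil}.

For an elliptic curve $E/\F_q$ with Frobenius endomorphism $\pi$, put $\Tr_j:=1+\pi+\dots+\pi^{j-1}$ and $\Tr:=\Tr_\ell$. The homomorphism $\Tr_j:E(\F_{q^j})\to E(\F_q)$ is onto. Indeed, each $a\in E(\F_q)$ has a preimage $P$ over the algebraic closure, and $(\pi^j-1)P=(\pi-1)a=0$. By the Hasse bound, each fibre has $q^{j-1}(1+O(q^{-1/2}))$ points.

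\begin{proposition}\label{prop:elliptic}
Let $q$ be sufficiently large in terms of $\ell$. Let $E/\F_q$ be an elliptic curve whose order $N$ satisfies $2d\mid N$ and $N\ge4d$. If $d\ell<r<n\le Q/3$, then there is an $(n,n-r,\ell)$ MDS array code over $\F_q$ with
\[
\gamma_{\max}\le\ell(n-1)-\min\bigl\{\lfloor n/2\rfloor,\ dq^{\ell-1}(1-O_\ell(q^{-1/2}))\bigr\}.
\]
\end{proposition}

\begin{proof}
Choose subgroups $\Lambda\le\Gamma\le E(\F_q)$ with $|\Lambda|=d$ and $|\Gamma|=N/2$. Let $\eta:E\to E'=E/\Lambda$ be the separable isogeny over $\F_q$ with kernel $\Lambda$.

\smallskip\noindent\emph{The nodes.}
Call $P\in E(\F_Q)$ \emph{good} if $\eta(P)$ has $\ell$ distinct conjugates over $\F_q$. For $a\in\Gamma$, let $\Omega_a$ be the set of good points with $\Tr P\in a+\Lambda$.

Suppose that $\Tr P\in a+\Lambda$ and $P$ is not good. Then $\eta(P)\in E'(\F_{q^j})$ for a proper divisor $j$ of $\ell$, and $(\ell/j)\Tr_j\eta(P)=\eta(a)$. This leaves at most $\ell^2$ values of $\Tr_j\eta(P)$. Hence there are $O_\ell(q^{j-1})$ choices of $\eta(P)$ and $O_\ell(dq^{j-1})$ choices of $P$. Consequently
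\[
|\Omega_a|=dq^{\ell-1}\bigl(1+O_\ell(q^{-1/2})\bigr).
\]
There are $N/(2d)\ge2$ different sets $\Omega_a$. They are disjoint, and for large $q$ their union has at least $Q/3$ points. Fix two of them, $\Omega_{a_1}$ and $\Omega_{a_2}$, and put $\alpha=\min\{\lfloor n/2\rfloor,|\Omega_{a_1}|,|\Omega_{a_2}|\}$. Choose $n$ nodes from the union of all the $\Omega_a$, with at least $\alpha$ from each of these two.

\smallskip\noindent\emph{The code.}
Choose $R\in E(\F_Q)$ with $\Tr R\notin\Gamma$. Let $\mathcal L$ be the line bundle of the divisor $(r-1)(O)+(R)$ over $\F_Q$, and let $A=H^0(\mathcal L)$. By Riemann--Roch, $A$ has dimension $r$ over $\F_Q$. Let $\ev_P$ be evaluation in the fibre of $\mathcal L$ at $P$.

If a nonzero section vanished at $r$ nodes, those nodes would sum to $R$. This is impossible, since their traces lie in $\Gamma$. So we obtain an MDS array code.

\smallskip\noindent\emph{The check spaces.}
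For $a\in\Gamma$, let $\mathcal L_a$ be the line bundle of $(\ell-1)(O)+(\eta(a))$ on $E'$. Its space $V_a$ of sections over $\F_q$ has dimension $\ell$. The pullback of this divisor has degree $d\ell$, and its points sum to some $\sigma_a\in\Gamma$. Hence $\mathcal L\otimes\eta^*\mathcal L_a^{-1}$ has a section $\theta_a$ over $\F_Q$ with divisor
\[
(r-d\ell-1)(O)+(R-\sigma_a).
\]
The point $O$ is not good, and $\Tr(R-\sigma_a)\notin\Gamma$. So $\theta_a$ vanishes at no node. Define the check space $U_a:=\theta_a\cdot\eta^*V_a\le A$.

The space $U_a$ hits a node $P$ exactly when a nonzero element of $V_a$ vanishes at $\eta(P)$. Such a section vanishes at all $\ell$ conjugates of $\eta(P)$, and these then form its whole divisor. A section with this divisor exists if and only if the conjugates sum to $\eta(a)$, that is, $\Tr P\in a+\Lambda$. Thus $U_a$ hits precisely the nodes in $\Omega_a$. Apply Lemma~\ref{lem:io} to $U_{a_1}$ and $U_{a_2}$.
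\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elliptic}]
First suppose that $r\le\ell$. Use a Reed--Solomon code with the check spaces $\{xz-b_ix^q:x\in\F_Q\}$ of~\cite{LW}, where $b_1,b_2\in\F_Q^\times$ have different norms. They hit two disjoint norm classes of size $t_\ell(q)$. Take at least $\min\{\lfloor n/2\rfloor,t_\ell(q)\}$ evaluation points from each class. Since $t_\ell(q)\ge rq^{\ell-1}/\ell$, Lemma~\ref{lem:io} gives~(1).

Now let $r>\ell$, and put $d_0=\min\{\lfloor(r-1)/\ell\rfloor,\lfloor q/8\rfloor\}$. Lemma~\ref{lem:curve} provides a curve and an integer $d\in[d_0/2,d_0]$ to which Proposition~\ref{prop:elliptic} applies. If $r\le\ell\sqrt q$, then $d=d_0=\lfloor(r-1)/\ell\rfloor$, which proves~(2).

In general, for large $q$ the saving is at least $\min\{n/3,\ 0.45\,d_0q^{\ell-1}\}$. If $d_0=\lfloor(r-1)/\ell\rfloor$, then $d_0\ge r/(2\ell)$, and the second term is at least $rq^{\ell-1}/(5\ell)$. Otherwise $d_0\ge q/9$, and the second term is at least $Q/20\ge n/(5\ell)$. This proves~(1).
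\end{proof}

\subsection{Attaining the Bound for \texorpdfstring{$\ell=2$}{l = 2}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $d=2r-1$ and $A=\F_q[z]_{\le d}$, a space of dimension $2r$. The candidate nodes are the $n_0=q(q-1)/2$ conjugate pairs $\{c,c^q\}$ in $\F_{q^2}\setminus\F_q$, with $\ev_c(f)=f(c)$. A polynomial that vanishes at $r$ nodes has $2r>d$ roots, so it is zero. Hence any set of more than $r$ candidates defines an MDS array code. The group $\mathrm{GL}_2(\F_q)$ acts on $A$, viewed as a space of binary forms, and is transitive on the candidates.

Fix $\omega\in\F_{q^2}\setminus\F_q$, and consider the check space
\[
U:=\{x(z-\omega)^d+x^q(z-\omega^q)^d:x\in\F_{q^2}\}\le A .
\]
It misses $\{\omega,\omega^q\}$. For any other candidate, put $\rho(c)=(c-\omega)/(c-\omega^q)$. Then $U$ hits $\{c,c^q\}$ if and only if $\rho(c)^d=-x^{q-1}$ for some $x\ne0$. Equivalently, $(\rho(c)^{q+1})^d=1$.

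The map $\rho$ permutes $\PP^1(\F_{q^2})$ and sends $\PP^1(\F_q)$ onto the elements of norm $1$. Since $d\mid q-1$, there are $d-1$ other admissible norms, each taken $q+1$ times. So the set $B$ of candidates hit by $U$ has size
\[
|B|=\frac{(d-1)(q+1)}2=(r-1)(q+1).
\]
If all candidates are used, each node is missed by a translate of $U$. Together with~\eqref{eq:IM}, this proves~(1).

For~(2), choose three independent uniformly random translates of $B$. The expected size of their intersection is $|B|^3/n_0^2$. This is less than $1$ when $q\ge4r^3$, because
\[
\frac{q^2(q-1)^2}{(q+1)^3}>q-5>4(r-1)^3 .
\]
So some three translates have empty intersection. Take any $n$ candidates that include their union. Lemma~\ref{lem:io} gives $\gamma_{\max}\le2(n-1)-|B|$, and~\eqref{eq:IM} forces equality for all four quantities.
\end{proof}

\begin{remark}
Several questions remain. We do not know whether the constant $1/(5\ell)$ in Theorem~\ref{thm:elliptic} can be replaced by an absolute constant. For $\ell\ge3$, we do not know whether some code outside the scope of Corollary~\ref{cor:RS} attains~\eqref{eq:IM} when $(r-1)\nmid(q-1)$. Theorem~\ref{thm:RS} says nothing about characteristic less than $r$, where wild ramification can occur.
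\end{remark}

\appendix

\section{Tangent Hyperplanes}

The following is a standard consequence of projective duality. We give a proof in order to make the condition on the characteristic explicit.

\begin{lemma}\label{lem:tangent}
Let $\ell\ge3$, and let $C_1,\dots,C_e\subset\PP^{\ell-1}$ be distinct irreducible rational curves over $\K$ of degree $D$, where $2\le D<p$. Let $\Sigma$ be a finite set of points. Then some hyperplane avoids $\Sigma$, has contact of order exactly two with $C_1$ at one point, and meets $\bigcup_jC_j$ transversally everywhere else.
\end{lemma}

\begin{proof}
Let $C$ be one of the curves, parametrized birationally by a polynomial vector $v(w)$ of degree $D$. As $C$ is not a line, the span of the entries of $v$ contains three polynomials of distinct degrees less than $p$. Their Wronskian is nonzero, so $v,v',v''$ are independent for all but finitely many $w$. Enlarge $\Sigma$ to contain, for every curve, these exceptional points and $v(\infty)$, as well as the singular points of the union.

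Over the remaining values of $w$, the pairs $(w,h)$ with $hv(w)=hv'(w)=0$ form an irreducible variety of dimension $\ell-2$. Those with $hv''(w)=0$ form a proper closed subset. At any other pair, the tangent vectors $(\dot w,\dot h)$ are given by
\[
\dot hv=0,\qquad\dot hv'+\dot w\,hv''=0.
\]
So the projection to the dual space is an immersion there, with image tangent space $\{\dot h:\dot hv(w)=0\}$. The closure of the image is therefore an irreducible hypersurface $\check C$, and its tangent space at a general point $h$ determines the point of contact.

It follows that $\check C$ is not a hyperplane, that it determines $C$, and that a general $h\in\check C$ is tangent to $C$ at just one point, with order two. A general $h\in\check C_1$ thus avoids $\Sigma$ and lies on no other $\check C_j$. It has the required properties.
\end{proof}

\section{Elliptic Curves with a Prescribed Subgroup}

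We use the theorem of Deuring and Waterhouse~\cite[Theorem~4.1]{Wat}: if $a$ is prime to the characteristic $p$ and $|a|\le2\sqrt q$, then some elliptic curve over $\F_q$ has exactly $q+1-a$ rational points.

\begin{lemma}\label{lem:curve}
Let $q\ge100$, and let $d_0$ be an integer with $1\le d_0\le q/8$. There are an integer $d\in[d_0/2,d_0]$ and an elliptic curve over $\F_q$ whose order $N$ satisfies $2d\mid N$ and $N\ge4d$. If $d_0\le\sqrt q$, one can take $d=d_0$.
\end{lemma}

\begin{proof}
Let $m\le\sqrt q$ be a positive integer. The interval $[-2\sqrt q,2\sqrt q]$ contains two consecutive terms $a$ and $a+2m$ of the progression $q+1+2m\mathbb Z$. If $p$ divided both, it would divide $2m$, and hence $q+1$. So one of them is prime to $p$, and some curve has order $N$ divisible by $2m$.

If $d_0\le\sqrt q$, take $m=d=d_0$. Then $N\ge(\sqrt q-1)^2\ge4d$.

Otherwise take $m=\lceil(\sqrt q+1)^2/(2d_0)\rceil$, which satisfies $2\le m\le\sqrt q$, and put $d=N/(2m)$. Then $2d\mid N$ and $N\ge4d$. The Hasse bound gives
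\[
d_0\ge d\ge\frac{(\sqrt q-1)^2}{(\sqrt q+1)^2+2d_0}\,d_0\ge\frac{d_0}2.\qedhere
\]
\end{proof}

\end{document}
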